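# Minimax Excess Risk of Misspecified Node Regression in Latent Position Models with PSD Kernels

Claude

*Autonomous unpublished manuscript*

**Résumé** – On prédit une étiquette bornée sur un graphe dense à positions latentes, de noyau semi-défini positif inconnu, sans supposer le modèle bien spécifié. Par rapport à une boule de régularité $1\le r\le2$, l'excès de risque minimax est d'ordre $n^{-r/3}$. Nous en déterminons la constante exacte pour $r<2$.

**Abstract** – One label is missing on a Latent Position graph whose edge probabilities come from an unknown positive semi-definite kernel. We ask how well it can be predicted, relative to the best function in a given source-condition ball of order $r$, when the labels are bounded but otherwise arbitrary. For dense graphs and $1\le r\le 2$, the minimax expected excess risk is of order $n^{-r/3}$. For $r<2$ we find its exact asymptotic constant. At $r=1$ this constant is attained by clipped Graphical Kernel Ridge Regression. For $1<r<2$ it is approached by a polynomial-time estimator that uses the part of the spectrum lying below the noise level. We also exhibit fixed kernels for which the kernel matrix gives the classical fast rates, while no estimator based on the graph attains them uniformly over label distributions. The results extend to sparse graphs with a known sparsity factor $\alpha\gg\log^3(n)/n$.

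## 1 Introduction

In *node regression* one observes a graph on $N=n+1$ nodes together with labels $y_1,\dots,y_n$, and must predict $y_N$. In a Latent Position Model (LPM) [3], node $i$ has a hidden position $x_i$, and nodes $i,j$ are linked with probability $k(x_i,x_j)$. When $k$ is positive semi-definite (PSD), the adjacency matrix is a kernel matrix seen through one random bit per entry.

Gjorgjevski, Keriven, Barthelmé and De Castro [1] asked what this noise costs. They substituted the adjacency matrix into Kernel Ridge Regression (KRR) and obtained **Graphical Kernel Ridge Regression (GKRR)**,

$$\hat g_\lambda=\tfrac1n\,\boldsymbol a_N^t\left(\tfrac1n\mathbf A_n+\lambda \mathbf I\right)^{-1}(y_1,\dots,y_n)^t. \tag{1}$$

Here $\mathbf A_n$ is the adjacency matrix of the labeled nodes and $\boldsymbol a_N$ lists the edges of node $N$. Under a source condition of order $1\le r\le2$, they proved the rate $n^{-r/(r+4)}$. For an oracle that knows the kernel matrix of the labeled nodes, they obtained $n^{-r/(r+2)}$. They suggested that edge noise denies the fast rates of KRR to a broad family of spectral methods, and left minimax rates and better algorithms open.

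We solve the minimax problem in its *agnostic* form, which is the usual one in learning theory. The estimator competes with the best function in the source ball $\mathcal H_r(R)$, and the only assumption on the labels is $|y_i|\le M$. The parameters $r,R,M$ are fixed and known. For dense graphs the results are as follows.

1. For $1\le r<2$, the minimax excess risk is
$$(3+o(1))\left(\frac{(r-1)^{r-1}}{r^r}\cdot\frac{M^2R^4}{16\,(4n)^r}\right)^{1/3}.$$
For $r=2$ the formula holds up to a constant factor. With the exact kernel matrix the excess risk is $O(n^{-r/(r+1)})$, which is polynomially smaller when $r<2$.
2. For $r=1$, GKRR clipped to $[-M,M]$ attains the minimax value $\frac34(M^2R^4/n)^{1/3}$ asymptotically. Knowing the kernel and all labeled positions would not lower this value.
3. For every $b>1$ there is a fixed kernel on a Cantor set, with eigenvalues of order $j^{-b}$, on which every estimator has worst-case excess risk at least $cn^{-r/3}$. With its kernel matrix, the fast rate $n^{-br/(br+1)}$ is attainable. This gap is polynomial for all $1\le r\le2$.

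The upper bounds include the well-specified case with bounded labels. There they improve the GKRR exponent of [1], and for $r>1$ also the exponent of its oracle. The lower bounds use misspecified labels, although for the minimax formula a misspecification of size $O(n^{-r/12})$ suffices. We do not claim that $n^{-r/3}$ is optimal when the regression function lies exactly in the ball.

## 2 Background on LPMs

Tang, Sussman and Priebe [4] proved consistency of vertex classification from spectral embeddings of LPMs. Local averaging for Hölder signals is analyzed in [2]. Keriven and Viegas [5] give excess risk decompositions for learning from one large LPM graph. To our knowledge, the minimax excess risk relative to a kernel class has not been determined before.

A *model* is a pair $(k,P)$. The kernel $k:\mathcal Q^2\to[0,1]$ is continuous and PSD on a compact set $\mathcal Q\subset\mathbb R^d$, with $k(x,x)=1$. The law $P$ lives on $\mathcal Q\times[-M,M]$ and has first marginal $\rho$. The pairs $(x_i,y_i)_{i\le N}$ are i.i.d. with law $P$. Given them, the edges $a_{ij}$, $i<j$, are independent Bernoulli variables with means $\alpha k(x_i,x_j)$. The sparsity factor $\alpha=\alpha_n\in(0,1]$ is known, and throughout

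$$n\alpha/\log^3n\to\infty. \tag{2}$$

We set $a_{ii}=\alpha$. The setting of [1] is $\alpha=1$. Define

$$v=\max_{0\le p\le\alpha}p(1-p),\qquad \tau=\frac1\alpha\sqrt{\frac vN},\qquad \bar\tau=\tau\sqrt{\log N},\qquad \nu=\frac1{N\tau}.$$

Since $\alpha/4\le v\le\alpha$, we have $1/(4N\alpha)\le\tau^2\le1/(N\alpha)$. The number $\tau$ is the noise level on the scale of the eigenvalues of $k$.

Let $A$ and $K$ be the $N\times N$ adjacency and kernel matrices, let $\boldsymbol y=(y_1,\dots,y_N)^t$, and put

$$B=\frac{A}{\sqrt{Nv}},\qquad U=\frac{K}{N\tau},\qquad W=B-U.$$

We write $\mathbb E_W$ for expectation over the edges, given all positions and labels. Let $\sigma_{ij}^2=\mathbb E_WW_{ij}^2$, $V_i=\sum_j\sigma_{ij}^2$ and $V=\operatorname{diag}(V_i)$. A superscript $(i)$ on $B$, $U$ or $W$ deletes row and column $i$. The vectors $\boldsymbol b_i,\boldsymbol u_i,\boldsymbol w_i$ are their $i$-th columns without entry $i$. The matrix $W$ is centered with zero diagonal, and

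$$|W_{ij}|\le4\tau,\quad \sigma_{ij}^2\le \tfrac1N\le4\tau^2,\quad U_{ii}=\nu\le4\alpha\tau,\quad \|\boldsymbol u_i\|\le2,\quad \boldsymbol u_i\boldsymbol u_i^t\preceq\nu U^{(i)}. \tag{3}$$

The last inequality is the Schur complement condition for $U\succeq0$.

Constants $C$ and terms $O(\cdot)$, $o(\cdot)$ in upper bounds are uniform over models, and $n$ is taken large. "With high probability" (w.h.p.) means with conditional probability $1-O(N^{-9})$.

**Lemma 2.1** *There is an absolute constant $C_0\ge1$ such that $\|W\|\le C_0$ w.h.p., and $\mathbb E_W\|W\|^4\le C$. If each $D_i$ is a complex symmetric matrix independent of $\boldsymbol w_i$ with $\|D_i\|\le2$, then w.h.p., for all $i$,*

$$\Big|\boldsymbol w_i^tD_i\boldsymbol w_i-\sum_{j\ne i}\sigma_{ij}^2(D_i)_{jj}\Big|+|\boldsymbol w_i^tD_i\boldsymbol u_i|\le C\bar\tau.$$

*Proof.* By [6, Theorem 5.2], a graph with independent edges of probability at most $\alpha\ge\log (N)/N$ satisfies $\|A-\mathbb EA\|\le C\sqrt{N\alpha}$ with probability $1-N^{-10}$. Together with $\|W\|\le4\tau N$, this gives the first two claims.

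The linear term is bounded by Hoeffding's inequality. For the quadratic term, write $D_i$ as a combination of four real PSD matrices $D$. Each map $\boldsymbol w\mapsto\|D^{1/2}\boldsymbol w\|$ is convex and $\sqrt2$-Lipschitz. By Talagrand's inequality [7], it deviates from its median by more than $t$ with probability at most $4e^{-ct^2/\tau^2}$. It is therefore w.h.p. within $C\bar\tau$ of its root mean square, which is at most $\sqrt2$. Squaring gives the claim. ∎

## 3 Agnostic regression

### 3.1 Learning with kernels

Let $(t_j,\phi_j)$ be the positive eigenvalues and orthonormal eigenfunctions of the integral operator $T$ of $k$ on $L^2(\rho)$. The **source ball** is

$$\mathcal H_r(R)=\Big\{\sum_j\theta_j\phi_j:\ \sum_j\theta_j^2t_j^{-r}\le R^2\Big\},\qquad 1\le r\le2.$$

For $r=1$ it is a ball of the reproducing kernel Hilbert space $\mathcal H$ of $k$ on the support of $\rho$. The **excess risk** of a prediction $\hat g$ is

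$$\mathcal E(\hat g)=\mathbb E(\hat g-y_N)^2-L_r,\qquad L_r=\inf_{f\in\mathcal H_r(R)}\mathbb E(f(x_N)-y_N)^2.$$

If $f^*(x)=\mathbb E[y\mid x]$ belongs to the ball, then $\mathcal E(\hat g)=\mathbb E(\hat g-f^*(x_N))^2$. This is the expectation of the risk used in [1].

### 3.2 Two reductions and the kernel benchmark

Let $[\cdot]_M$ denote clipping to $[-M,M]$. The first lemma is a leave-one-out argument in the spirit of Forster and Warmuth [8].

**Lemma 3.1** *Let $\Phi$ be a real $N\times N$ matrix computed from $A$ or from $K$, equivariantly under relabeling of the nodes. Then $\hat g=[-\sum_{j\le n}\Phi_{Nj}y_j]_M$ satisfies*

$$\mathbb E(\hat g-y_N)^2\le\frac1N\mathbb E\|\Phi\boldsymbol y\|^2+\frac{4M^2}N\,\mathbb E\sum_i|\Phi_{ii}-1|.$$

*Proof.* Applied at node $i$, the rule clips $y_i-(\Phi\boldsymbol y)_i+(\Phi_{ii}-1)y_i$. The function $t\mapsto(y_i-[t]_M)^2$ is $4M$-Lipschitz and at most $(y_i-t)^2$. Average over $i$ and use exchangeability. ∎

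**Lemma 3.2** *Let $q(u)=q_1u+q_2u^2$ with $q_1>0$, $q_2\ge0$, and suppose that $q(u)\ge u^r$ on $[0,\infty)$. For $c,\lambda>0$ and $U_\lambda=K/(N\lambda)$,*

$$\frac1N\mathbb E\,\boldsymbol y^t\big(I+c\,q(U_\lambda)\big)^{-1}\boldsymbol y\le L_r+\frac{R^2\lambda^r}{c}\Big(1+\frac{q_2}{q_1N\lambda}\Big).$$

*Proof.* Take $f=\sum\theta_j\phi_j\in\mathcal H_r(R)$. Put $u_j=t_j/\lambda$ and $f_0=\sum\theta_ju_jq(u_j)^{-1}\phi_j$. Then $f=q_1f_0+q_2\lambda^{-1}Tf_0$, and

$$q_1\lambda\|f_0\|_{\mathcal H}^2+q_2\|f_0\|_{L^2}^2=\sum_j\theta_j^2/q(u_j)\le R^2\lambda^r.$$

The random function $f_1=f-\frac{q_2}{N\lambda}\sum_if_0(x_i)k(x_i,\cdot)$ has mean $q_1f_0$. By independence,

$$\mathbb E\|f_1\|_{\mathcal H}^2\le q_1^2\|f_0\|_{\mathcal H}^2+\frac{q_2^2\|f_0\|_{L^2}^2}{N\lambda^2}.$$

The vectors of values at $x_1,\dots,x_N$ satisfy $\boldsymbol f=\boldsymbol f_1+q_2U_\lambda\boldsymbol f_0$. Moreover, $\boldsymbol f_1$ is the image under $K^{1/2}$ of a vector of norm at most $\|f_1\|_{\mathcal H}$. Hence $\boldsymbol f=q(U_\lambda)^{1/2}\boldsymbol h$ for some $\boldsymbol h$ with

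$$\|\boldsymbol h\|^2\le N\lambda\|f_1\|_{\mathcal H}^2/q_1+q_2\|\boldsymbol f_0\|^2.$$

The variational formula for ridge regression bounds the quadratic form by $\|\boldsymbol y-\boldsymbol f\|^2+\|\boldsymbol h\|^2/c$. Take expectations. ∎

These lemmas show that misspecification alone does not destroy the classical rates [9].

**Proposition 3.3** *If $K$ is observed, excess risk $O(n^{-r/(r+1)})$ is attainable. If also $t_j=O(j^{-b})$ with $b>1$, then $O(n^{-br/(br+1)})$ is attainable.*

*Proof.* Take $q=u+u^2$ and $\Phi=(I+q(U_\lambda))^{-1}$. Then $\Phi^2\preceq\Phi$ and $0\preceq I-\Phi\preceq2U_\lambda(I+U_\lambda)^{-1}$. The trace of the last matrix is a concave function of the empirical covariance operator. Jensen's inequality and the two lemmas give

$$\mathcal E\le R^2\lambda^r\Big(1+\frac1{N\lambda}\Big)+\frac{8M^2}N\sum_j\frac{t_j}{t_j+\lambda}.$$

The sum is at most $1/\lambda$, and it is $O(\lambda^{-1/b})$ under the decay assumption. Optimize over $\lambda$. ∎

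## 4 Node Regression

Estimators now see only $A$ and $y_1,\dots,y_n$. Define the minimax excess risk

$$\mathcal E_n^{\mathrm G}=\inf_{\hat g}\sup_{(k,P)}\mathcal E(\hat g),$$

and put

$$\kappa_r=\sup_{0<u<1}u^{2r-2}(1-u^2)=\frac{(r-1)^{r-1}}{r^r},\qquad e_n=3\Big(\frac{\kappa_rM^2R^4\tau^{2r}}{16}\Big)^{1/3},$$

with $\kappa_1=1$.

**Theorem 4.1** *Fix $M,R>0$ and assume (2). If $1\le r<2$, or if $r=2$ and $\alpha\to0$, then*

$$\mathcal E_n^{\mathrm G}=(1+o(1))\,e_n.$$

*For $r=2$ and any $\alpha$ satisfying (2), $(1-o(1))e_n\le\mathcal E_n^{\mathrm G}\le Ce_n$. In all cases $\mathcal E_n^{\mathrm G}\asymp(n\alpha)^{-r/3}$.*

This follows from Theorems 4.4 and 4.8 below. The upper bounds use the parameter

$$\gamma=\Big(\frac{R^2\tau^r}{4\kappa_rM^2}\Big)^{1/3},\qquad\text{for which}\qquad \frac{R^2\tau^r}{2\gamma}+\kappa_rM^2\gamma^2=e_n\asymp\gamma^2. \tag{4}$$

By (2), $\bar\tau=o(\gamma)$. They also use the elementary inequality

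$$\frac{1+cx}{(1+x)^2}\le\frac1{1+(2-c)x}\qquad(x\ge0,\ 0\le c\le2). \tag{5}$$

### 4.1 Graphical Kernel Ridge is optimal at $r=1$

When $\alpha<1$, we divide the adjacency entries in (1) by $\alpha$. If the matrix in (1) is singular, we predict $0$.

**Theorem 4.2** *Assume (2), and let $r=1$ and $\lambda=N\tau/(n\gamma)$. Then $\mathcal E([\hat g_\lambda]_M)\le(1+o(1))e_n$ uniformly over models.*

For $\alpha=1$ this choice is $\lambda\sim(M^2/(R^2n))^{1/3}$.

*Proof.* Put $G=(I+\gamma B)^{-1}$ and $F=(I+\gamma U)^{-1}$, and define $G^{(i)},F^{(i)}$ in the same way from $B^{(i)},U^{(i)}$. These inverses exist and are bounded when $\|W\|\le C_0$. By block inversion, the residual of GKRR applied at node $i$ is $(G\boldsymbol y)_i/G_{ii}$, and

$$1/G_{ii}=1+\gamma\nu-\gamma^2\boldsymbol b_i^tG^{(i)}\boldsymbol b_i.$$

We have $\|G^{(i)}-F^{(i)}\|=O(\gamma)$. By (3), $\gamma\boldsymbol u_i^tF^{(i)}\boldsymbol u_i\le\nu$ and $\operatorname{tr}(I-F^{(i)})\le\gamma N\nu$. Since $\nu=O(\gamma^3)$, Lemma 2.1 gives $1/G_{ii}=1-\gamma^2V_i+O(\gamma^3)$ w.h.p.

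Expand $G$ to second order in $\gamma W$. W.h.p., the vector of residuals is within $O(\gamma^3)\|\boldsymbol y\|$ of

$$\boldsymbol e=\big(I-\gamma FW+\gamma^2(FWFW-V)\big)F\boldsymbol y.$$

The clipped loss is bounded, so exchangeability bounds the risk by $N^{-1}\mathbb E\|\boldsymbol e\|^2+O(\gamma^3)$.

Now $\mathbb E_WW^2=V\preceq I$. The matrix $\mathbb E_W[WFW]$ has diagonal entries $\sum_j\sigma_{ij}^2F_{jj}=V_i+O(\gamma\nu)$ and off-diagonal entries $\sigma_{ij}^2F_{ij}$. The off-diagonal part has Frobenius norm at most $N^{-1/2}$. Consequently

$$\begin{aligned}\mathbb E_W\|\boldsymbol e\|^2&\le\|F\boldsymbol y\|^2-2\gamma^2\langle(I-F)F\boldsymbol y,VF\boldsymbol y\rangle+(\gamma^2+C\gamma^3)\|\boldsymbol y\|^2\\&\le\|F\boldsymbol y\|^2+\gamma\|(I-F)F\boldsymbol y\|^2+(\gamma^2+C\gamma^3)NM^2.\end{aligned}$$

By (5), the first two terms sum to at most $\boldsymbol y^t(I+(2-\gamma)\gamma U)^{-1}\boldsymbol y$. Apply Lemma 3.2 with $q(u)=u$ at scale $\tau$, and then (4). ∎

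### 4.2 A corrected resolvent estimator for $1\le r\le2$

For a function $p$ analytic on the closed unit disc, let $\|p\|_*^2$ be the sum of the squares of its Taylor coefficients at $0$.

The construction is guided by the following trade-off. Suppose that a filter retains a small fraction $\gamma p(u)$ of the signal at eigenvalue $u\tau$. Edge noise then costs about $M^2\gamma^2\|p\|_*^2$. If $p(u)\ge u^r$, the bias relative to the ball is at most about $R^2\tau^r/(2\gamma)$. We therefore need a majorant of $u^r$ with small norm.

**Lemma 4.3** *For each $\epsilon>0$ there are functions $q(u)=q_1u+q_2u^2$ and $p(u)=\beta u^2+p_0(u)$, with $q_1,q_2,\beta>0$, such that*

$$p(u)\ge q(u)\ge u^r\quad(u\ge0),\qquad\|p\|_*^2\le\kappa_r+\epsilon.$$

*Here $p_0$ is a real rational function vanishing at $0$ and at infinity. Its poles are simple, purely imaginary and of modulus at least $2$.*

*Proof.* For $r>1$, put

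$$u_*=\sqrt{1-1/r},\qquad p_*(u)=\frac{u_*^{r-1}}r\cdot\frac{u}{1-u_*u}.$$

Then $\|p_*\|_*^2=\kappa_r$. The functions $p_*(u)/u$ and $u^{r-1}$ have the same tangent at $u_*$, namely

$$l(u)=(2-r)u_*^{r-1}+(r-1)u_*^{r-2}u.$$

By concavity, $l(u)\ge u^{r-1}$. For $r=1$, take $u_*=0$, $p_*(u)=u$ and $l=1$.

Let $p_L$ be the Taylor polynomial of $p_*$ of degree $L\ge2$. The function $p_L(u)/u$ is convex on $[0,\infty)$, and the coefficients of its tangent at $u_*$ converge to those of $l$. Set

$$q=u\,l(u)+\epsilon'(u+u^2),\qquad\Pi=(1+\epsilon')\big(p_L+2\epsilon'(u+u^2)\big).$$

Taking $\epsilon'$ small and then $L$ large gives $\|\Pi\|_*^2<\kappa_r+\epsilon$ and $\Pi\ge(1+\epsilon')q$ on $[0,\infty)$. Finally put

$$\beta=q(1),\qquad\chi(u)=\prod_{m=1}^L(1+m^2\zeta^2u^2)^{-1},\qquad p=\chi\Pi+(1-\chi)\beta u^2.$$

For $u\ge1$, both $\Pi$ and $\beta u^2$ dominate $q$, and hence so does $p$. As $\zeta\to0$, $\chi\to1$ uniformly on the unit disc. For small $\zeta$ we therefore get $p\ge q$ on $[0,1]$ and the norm bound. The function $p_0=\chi\cdot(\Pi-\beta u^2)$ has the required form. ∎

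Fix $\epsilon\in(0,1]$ and such a $p$. From here on, constants may depend on $\epsilon$. Expand in partial fractions:

$$\varphi(u):=\frac{1-\gamma p_0(u)}{1+\gamma\beta u^2}=\sum_m\frac{c_m}{1+z_mu},\qquad\sum_mc_m=1. \tag{6}$$

The number of terms is fixed, and each $z_m$ is purely imaginary with $|z_m|\le1/2$. Two terms have $|z_m|=\sqrt{\gamma\beta}$ and $c_m=O(1)$. In the others, $z_m$ does not depend on $n$ and $c_m=O(\gamma)$.

Let $Q_i$ be the spectral projector of $B^{(i)}$ onto $(-\infty,2C_0]$. Put $\hat V_i=\min(1,\|Q_i\boldsymbol b_i\|^2)$ and $\hat V=\operatorname{diag}(\hat V_i)$. The estimator is

$$\hat\Phi=\sum_mc_m\big(I+z_mB+z_m^2\hat V\big)^{-1},\qquad\hat g=\Big[-\sum_{j\le n}\hat\Phi_{Nj}y_j\Big]_M. \tag{7}$$

The terms come in conjugate pairs, so $\hat\Phi$ is real. Computing it takes $N$ eigendecompositions and a fixed number of inversions. The diagonal correction is modeled on the Bethe Hessian of Saade, Krzakala and Zdeborová [10]. It cancels the noise that leaves a node and returns along the same edge.

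Let $\Delta_n$ denote any quantity bounded by $C(\alpha\tau^{1-r/2})^{1/4}+o(1)$. It is always bounded, and it tends to $0$ if $r<2$ or $\alpha\to0$. By (3) and (4),

$$\sqrt\gamma\,\nu\le C\gamma^2\alpha\tau^{1-r/2}. \tag{8}$$

**Theorem 4.4** *Assume (2) and $1\le r\le2$. Uniformly over models, the estimator (7) satisfies*

$$\mathcal E(\hat g)\le\frac{R^2\tau^r}{2\gamma}+(1+\epsilon)(\kappa_r+\epsilon)M^2\gamma^2+\Delta_n\gamma^2.$$

Since $\epsilon$ is arbitrary, (4) then gives the upper bounds in Theorem 4.1.

### 4.3 Proof of Theorem 4.4

**Lemma 4.5** *W.h.p., $\|\hat V-V\|\le C\bar\tau$.*

*Proof.* Suppose that $\|W\|\le C_0$. By Weyl's inequality, $\operatorname{rank}(I-Q_i)\le\operatorname{tr}U=N\nu$. Hence $\sum_j\sigma_{ij}^2(Q_i)_{jj}$ is within $\nu$ of $V_i$. Also $Q_iU^{(i)}Q_i\preceq3C_0I$, so (3) gives $\|Q_i\boldsymbol u_i\|^2\le3C_0\nu$. Expand $\|Q_i(\boldsymbol u_i+\boldsymbol w_i)\|^2$, apply Lemma 2.1, and use $V_i\le1$. ∎

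For purely imaginary $z$ with $|z|\le1/2$, put

$$G_z=(I+zB+z^2V)^{-1},\qquad F_z=(I+zU)^{-1}.$$

The matrix inverted in $G_z$ has Hermitian part at least $\frac34I$, so $\|G_z\|\le4/3$ for every graph. The same bound holds with $\hat V$ in place of $V$. It also holds for the inverses $G_z^{(i)}$, $G_z^{(ij)}$ of the minors with one or two nodes deleted.

Let $\boldsymbol h_z=G_z\boldsymbol y$. Define $\boldsymbol h_z^{(i)}$ and $\boldsymbol h_z^{(ij)}$ in the same way from the minors, padded with zeros where needed. Let $\boldsymbol\xi_z$ have entries $\boldsymbol w_i^t\boldsymbol h_z^{(i)}$, so that $\mathbb E_W\boldsymbol\xi_z=0$. For a random vector $X$, write $[\![X]\!]^2=N^{-1}\mathbb E_W\|X\|^2$. The next lemma uses the Schur complement method of random matrix theory [11].

**Lemma 4.6** *For each such $z$:*

*(a) w.h.p., $\max_i|(G_z)_{ii}-1|\le C(|z|\nu+|z|^2\bar\tau)$;*

*(b) $[\![\boldsymbol h_z-F_z\boldsymbol y+zF_z\boldsymbol\xi_z]\!]\le C|z|^2\bar\tau$;*

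*(c) $\sum_i[\![\boldsymbol h_z-\boldsymbol h_z^{(i)}]\!]^2\le C$;*

*(d) $[\![(I-F_z)\boldsymbol\xi_z]\!]\le C(|z|\nu)^{1/4}$.*

*Proof.* We drop the subscript $z$ and put $d_i=\boldsymbol w_i^tG^{(i)}\boldsymbol b_i-V_i$.

(a) With $\Omega=zW+z^2V$, we have $G=F-F(\Omega-\Omega G\Omega)F$. Both $|z|\|U^{1/2}FU^{1/2}\|$ and $|z|\|U^{1/2}F\|^2$ are at most $1$. Hence $|z|\|U^{1/2}GU^{1/2}\|\le C$ when $\|W\|\le C_0$. The same argument for the minors, with (3), gives $|z\,\boldsymbol u_i^tG^{(i)}\boldsymbol u_i|\le C\nu$. Schur's formula reads

$$1/G_{ii}=1+z\nu-z^2\big(d_i+\boldsymbol u_i^tG^{(i)}\boldsymbol w_i+\boldsymbol u_i^tG^{(i)}\boldsymbol u_i\big).$$

By Lemma 2.1, w.h.p.,

$$|G_{ii}-1|\le\tfrac43|z|^2|d_i|+C(|z|\nu+|z|^2\bar\tau).$$

The matrix $G^{(i)}$ differs from the corresponding block of $G$ by a matrix of rank at most one and norm at most $8/3$. Their diagonals thus differ by at most $8/3$ in $\ell^1$. Lemma 2.1 now gives

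$$|d_i|\le C\bar\tau+\max_j|G_{jj}-1|.$$

Since $\frac43|z|^2\le\frac13$, the last two inequalities prove (a). They also show that $\max_i|d_i|\le C\bar\tau$ w.h.p.

(b) The rows other than $i$ of the system defining $\boldsymbol h$ give

$$\boldsymbol h_{-i}=\boldsymbol h^{(i)}-zh_iG^{(i)}\boldsymbol b_i. \tag{9}$$

Thus $(W\boldsymbol h)_i=\xi_i-z(V_i+d_i)h_i$. Substituting into the system yields the exact identity

$$\boldsymbol h=F\boldsymbol y-zF\boldsymbol\xi+z^2F\operatorname{diag}(d_i)\boldsymbol h.$$

We always have $\|\boldsymbol h\|\le C\sqrt N$ and $|d_i|\le CN$, so the exceptional event is negligible. This proves (b).

(c) By (9), $\|\boldsymbol h-\boldsymbol h^{(i)}\|^2\le C|h_i|^2(1+\|W\|^2)$. Sum over $i$.

(d) Let $\Sigma=\mathbb E_W\boldsymbol\xi\boldsymbol\xi^*$. Then $\Sigma_{ii}\le[\![\boldsymbol h^{(i)}]\!]^2\le C$. For $i\ne j$, put $\xi_i^j=\boldsymbol w_i^t\boldsymbol h^{(ij)}$, which does not depend on row $j$ of $W$. Both $\xi_j$ and $\xi_j^i$ are centered given the entries outside row and column $j$. The same holds with $i,j$ exchanged, so

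$$\Sigma_{ij}=\mathbb E_W(\xi_i-\xi_i^j)\overline{(\xi_j-\xi_j^i)}.$$

Therefore $|\Sigma_{ij}|^2\le D_{ij}D_{ji}$, where $D_{ij}=[\![\boldsymbol h^{(i)}-\boldsymbol h^{(ij)}]\!]^2$. Part (c), applied to the minor, gives $\sum_jD_{ij}\le C$. It follows that $\|\Sigma\|_{\mathrm F}^2\le CN$.

The eigenvalues of $(I-F)^*(I-F)$ are $|zu|^2/(1+|zu|^2)$, with $u$ an eigenvalue of $U$. Their squares sum to at most $|z|\operatorname{tr}U=|z|N\nu$. Cauchy–Schwarz for the trace gives $\mathbb E_W\|(I-F)\boldsymbol\xi\|^2\le CN\sqrt{|z|\nu}$. ∎

For $\ell\ge0$, define

$$\varphi_\ell(u)=\sum_m\frac{c_m(-z_m)^\ell}{1+z_mu},\qquad\Phi_\ell=\sum_mc_m(-z_m)^\ell G_{z_m}.$$

Then $\varphi_0=\varphi$ and $\varphi_{\ell+1}(u)=(\varphi_\ell(u)-\varphi_\ell(0))/u$. In particular, $\varphi_\ell(0)$ is the $\ell$-th Taylor coefficient of $\varphi$.

**Lemma 4.7** *For all $u\ge0$,*

$$\varphi(u)^2+(1+\epsilon)\sum_{\ell\ge1}\varphi_\ell(u)^2\le\frac1{1+(2-C\gamma)\gamma q(u)}+(1+\epsilon)(\kappa_r+\epsilon+o(1))\gamma^2.$$

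*Proof.* Put $x=\gamma p(u)$ and $\Lambda=(1+\gamma\beta u^2)^{-1}$. Then $p\asymp u+u^2$, $\Lambda\asymp(1+x)^{-1}$ and $1-\varphi=\gamma p\Lambda$. Since $\Lambda\to1$ uniformly on the unit disc,

$$\sum_{\ell\ge1}\varphi_\ell(0)^2=\gamma^2\|p\Lambda\|_*^2\le(\kappa_r+\epsilon+o(1))\gamma^2.$$

We claim that for $\ell\ge1$,

$$\varphi_\ell(u)^2\le\varphi_\ell(0)^2+C4^{-\ell}\frac{\gamma x}{(1+x)^2}.$$

For $\ell=1$, use $\varphi_1=-\gamma\Lambda p/u$ and $0\le p/u\le p'(0)+Cu$. For $\ell\ge2$, we have $\sum_m|c_m||z_m|^\ell\le C2^{-\ell}\gamma$, and there are two cases.

- If $u\le1$, then $|\varphi_\ell(u)^2-\varphi_\ell(0)^2|\le C4^{-\ell}\gamma^2u$, which suffices.
- If $u\ge1$, then $|1+z_mu|^{-2}\le\Lambda$ gives $\varphi_\ell(u)^2\le C4^{-\ell}\gamma^2\Lambda$. This suffices because $\gamma\le Cx/(1+x)$.

Finally, $(1+x)\varphi=1-\gamma p_0x\Lambda$, so $\varphi^2\le(1+C\gamma x)/(1+x)^2$. Add these bounds, and use (5) and $p\ge q$. ∎

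*Proof of Theorem 4.4.* We first bound $Y_\ell=[\![\Phi_\ell\boldsymbol y]\!]$ recursively in terms of $S_\ell=[\![\varphi_\ell(U)\boldsymbol y]\!]$. By Lemma 4.6(b),

$$[\![\Phi_\ell\boldsymbol y-\varphi_\ell(U)\boldsymbol y-Z_\ell]\!]\le C2^{-\ell}\gamma\bar\tau,\qquad Z_\ell=\sum_mc_m(-z_m)^{\ell+1}F_{z_m}\boldsymbol\xi_{z_m},$$

and $Z_\ell$ is centered. By Lemma 4.6(d) and (8), deleting the factors $F_{z_m}$ changes $Z_\ell$ in $[\![\cdot]\!]$ by at most

$$C\sum_m|c_m||z_m|^{\ell+1}(|z_m|\nu)^{1/4}\le2^{-\ell}\gamma\Delta_n.$$

After this deletion, coordinate $i$ equals $\boldsymbol w_i^tX^{(i)}$, where $X^{(i)}=\sum_mc_m(-z_m)^{\ell+1}\boldsymbol h_{z_m}^{(i)}$. By independence and $\sigma_{ij}^2\le1/N$, its second moment is at most $[\![X^{(i)}]\!]^2$. Lemma 4.6(c) gives

$$\Big(\frac1N\sum_i[\![X^{(i)}]\!]^2\Big)^{1/2}\le Y_{\ell+1}+C2^{-\ell}\sqrt{\gamma/N}.$$

Since $\sqrt{\gamma/N}=o(\gamma)$, we obtain, uniformly in $\ell$,

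$$Y_\ell\le\Big(S_\ell^2+\big(Y_{\ell+1}+2^{-\ell}\gamma\Delta_n\big)^2\Big)^{1/2}+C2^{-\ell}\gamma\bar\tau. \tag{10}$$

For fixed $n$, $Y_\ell\to0$ as $\ell\to\infty$. Iterating (10) with the triangle inequality gives $Y_1\le(\sum_{\ell\ge1}S_\ell^2)^{1/2}+\gamma\Delta_n$. Insert this into (10) at $\ell=0$. All terms are bounded and $\gamma\bar\tau=o(\gamma^2)$, so

$$Y_0^2\le S_0^2+(1+\epsilon)\sum_{\ell\ge1}S_\ell^2+\Delta_n\gamma^2.$$

Lemma 4.7 turns this into

$$Y_0^2\le\frac1N\boldsymbol y^t\big(I+(2-C\gamma)\gamma q(U)\big)^{-1}\boldsymbol y+(1+\epsilon)(\kappa_r+\epsilon)M^2\gamma^2+\Delta_n\gamma^2. \tag{11}$$

It remains to pass from $\Phi_0$ to $\hat\Phi$. Both matrices are bounded for every graph. By Lemma 4.5 and the resolvent identity, $\|\hat\Phi-\Phi_0\|\le C\gamma\bar\tau=o(\gamma^2)$ w.h.p. Since $\sum c_m=1$, Lemma 4.6(a) and (8) give, w.h.p.,

$$\max_i|\hat\Phi_{ii}-1|\le C(\sqrt\gamma\,\nu+\gamma\bar\tau)\le\Delta_n\gamma^2.$$

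Apply Lemma 3.1, then (11), then Lemma 3.2 with $\lambda=\tau$, noting that $N\tau\to\infty$. ∎

### 4.4 Lower bounds for all estimators

**Theorem 4.8** *Assume (2) and $1\le r\le2$.*

*(a) There are models $(k_n,P_n)$ with $\|f^*\|_\infty=o(1)$ in which every estimator has $\mathcal E\ge(1-o(1))e_n$. Any fixed fraction of $e_n$ below $1$ is already forced with $\|f^*\|_\infty=O(\tau^{r/6})$.*

*(b) For $r=1$, there are models in which $\mathcal E\ge(1-o(1))e_n$ even for estimators that also observe $x_1,\dots,x_n$.*

*(c) For each $b>1$ there is a fixed pair $(k,\rho)$ on a Cantor set, with $t_j\asymp j^{-b}$, and there are label laws depending on $n$, for which every estimator has $\mathcal E\ge c(n\alpha)^{-r/3}$ for large $n$.*

*In all three parts the estimator may know the model.*

Each construction hides one sign in the latent position. Let $x=(s,\omega)$, where $s$ is a uniform sign independent of $\omega$, and take

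$$k(x,x')=tss'+k'(\omega,\omega'),\qquad y\in\{-M,M\},\qquad\mathbb E[y\mid x]=M\delta s, \tag{12}$$

with $k'$ PSD and $0<\delta\le1$. Put $\pi_\pm=\alpha(k'(\omega,\omega')\pm t)$ and

$$\eta(\omega,\omega')=\min\Big\{1,\frac{\alpha^2t^2}{\min_\pm\pi_\pm(1-\pi_\pm)}\Big\}.$$

**Lemma 4.9** *Suppose that $n\,\mathbb E_{\omega'}\eta(\omega,\omega')\le\mu<1$ for every $\omega$. Then every estimator, even one that observes $\omega_1,\dots,\omega_N$, has*

$$\mathcal E\ge2MRt^{r/2}\delta-\frac{M^2\mu}{1-\mu}\delta^4-R^2t^r.$$

*Proof.* The sign $s$ is a unit eigenfunction with eigenvalue $t$. Hence $Rt^{r/2}s\in\mathcal H_r(R)$, and

$$L_r\le M^2-2MRt^{r/2}\delta+R^2t^r.$$

Every estimator has risk at least $M^2-M^2\delta^2J$, where $J=\mathbb E\big(\mathbb E[s_N\mid\text{data}]^2\big)$. It suffices to show that $J\le\delta^2\mu/(1-\mu)$. We use the information-percolation method of Polyanskiy and Wu [12] and of Abbe and Boix [13], and include the argument.

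Condition on the $\omega_i$. Add a node $0$ with $s_0=1$, and regard the label $y_i$ as an observation on the pair $\{0,i\}$. The observation $O_e$ on a pair $e=\{i,j\}$ depends on the signs only through $s_e=s_is_j$. Under any law of $s_e$,

$$\operatorname{Var}\mathbb E[s_e\mid O_e]\le\eta_e\operatorname{Var}s_e, \tag{13}$$

where $\eta_e=\eta(\omega_i,\omega_j)$ for edges and $\eta_e=\delta^2$ for labels. Indeed, for two binary variables the ratio of these variances is the squared correlation, which equals $\operatorname{Var}\mathbb E[O_e\mid s_e]/\operatorname{Var}O_e$. For an edge this is at most $\eta(\omega_i,\omega_j)$. For a label it equals $\delta^2(1-m^2)/(1-\delta^2m^2)\le\delta^2$, where $m=\mathbb Es_e$.

Let $Z$ denote all the other observations. We can write $\mathbb E[s_N\mid Z,s_e]=c_0(Z)+c_1(Z)s_e$. Observing $O_e$ therefore increases the second moment of the posterior mean by

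$$\mathbb E\big[c_1(Z)^2\operatorname{Var}\big(\mathbb E[s_e\mid Z,O_e]\,\big|\,Z\big)\big].$$

A channel that reveals $s_e$ with probability $\eta_e$, and otherwise reveals nothing, gives equality in (13). Replacing $O_e$ by this channel thus cannot decrease $J$.

Replace all observations in turn. The posterior mean of $s_N$ is then zero unless a path of revealed pairs joins $N$ to $0$. Such a path has $\ell\ge1$ graph edges followed by one label. A union bound over self-avoiding paths, averaged over the $\omega_i$, gives $J\le\delta^2\sum_{\ell\ge1}\mu^\ell$. ∎

*Proof of Theorem 4.8.* For $X,Y>0$,

$$\max_{\delta>0}\,(2X\delta-Y\delta^4)=3\big(X^4/(16Y)\big)^{1/3},\quad\text{attained at }\delta=(X/(2Y))^{1/3}. \tag{14}$$

(a) Fix $u\in(0,1)$ and put $t=u\tau$. Let $\omega$ be uniform on $n^2$ points, and take

$$k'=k_0+(1-t-k_0)\,\mathbb I(\omega=\omega'),\qquad k_0=\min\{1-t,\,1/(2\alpha)\}.$$

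The kernel (12) is PSD, takes values in $[0,1]$ and has unit diagonal. For $\omega\ne\omega'$, both $\pi_\pm$ lie within $2\alpha t$ of $\min(\alpha,1/2)$, so $\pi_\pm(1-\pi_\pm)=(1+O(t))v$. Lemma 4.9 thus applies with

$$\mu=(1+o(1))u^2+1/n.$$

Choose $\delta\asymp\tau^{r/6}$ according to (14). Since $t^r=o(e_n)$,

$$\mathcal E\ge(3-o(1))\Big(\frac{u^{2r-2}(1-u^2)M^2R^4\tau^{2r}}{16}\Big)^{1/3}.$$

For $r>1$, take $u=\sqrt{1-1/r}$. For $r=1$, let $u\to0$ sufficiently slowly.

(b) Use the same kernel with $\delta=1$. The labels and the $\omega_i$ now reveal $x_1,\dots,x_n$. Take $u=(R\sqrt\tau/(2M))^{2/3}$, so that $u\to0$ and $nu^2\to\infty$. Lemma 4.9 and (14) give

$$\mathcal E\ge2MR\sqrt{u\tau}-(1+o(1))M^2u^2-R^2u\tau=(1-o(1))e_n.$$

(c) Let $\rho$ be uniform on $\{-1,1\}^{\mathbb N}$, identified with the Cantor set. Take

$$k(x,x')=\tfrac34+\sum_{j\ge1}t'_jx_jx_j',\qquad t'_j\propto j^{-b},\qquad\sum_jt'_j=\tfrac14.$$

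Its eigenvalues are $3/4$ and the $t_j'$. For any $j$, this kernel has the form (12) with $s=x_j$ and $t=t'_j$.

Let $i\neq j$ be the first coordinate at which $\omega$ and $\omega'$ differ. Then $\pi_\pm\ge\alpha/2$ and $1-\pi_\pm\ge2t'_i$. The index $i$ has a geometric tail, so

$$n\,\mathbb E_{\omega'}\eta\le C_b\,n\alpha t^2\le C_b\,t^2/\tau^2.$$

Choose the smallest $j$ for which the right side is at most $1/2$. Then $t\asymp\tau$, and Lemma 4.9 with (14) gives $\mathcal E\ge c\tau^{2r/3}$. ∎

## 5 Discussion

In the agnostic setting, the loss of fast rates anticipated in [1] holds for every estimator. Since $r/3<br/(br+1)$ for all $1\le r\le2$ and $b>1$, Theorem 4.8(c) and Proposition 3.3 separate graphs from kernel matrices over the whole parameter range considered there. At $r=1$, Theorems 4.2 and 4.8(b) show that clipped GKRR pays exactly the unavoidable price, and that its oracle has no first-order advantage in the worst case.

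The proofs also locate the difficulty. For $r>1$, the hardest signal has eigenvalue $\tau\sqrt{1-1/r}$, strictly below the noise level. Labels still carry information about it along paths of every length. The same geometric series appears in the path count of Lemma 4.9 and in the norm of the filter of Lemma 4.3, which is why the constants agree.

Three questions are not settled here:

- the exact constant at $r=2$ in dense graphs;
- sparsity below the range (2);
- the rate for a particular smooth kernel on a low-dimensional domain, where recovering the positions may help.
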